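# On the dimension of multi-index assignment polytopes: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Appa, Magos and Mourtos showed that the $k$-index axial assignment polytopes of order $n\ge3$, and the non-empty planar ones of order $n\ge\max\{5,k\}$, have the same dimension as their linear relaxations. We give a short proof which uses only linear algebra. It reduces both cases to isolating one tuple of an assignment in a box of side two, and in the planar case it needs only $n\ge5$. One further count gives the dimension of every non-empty $(k,s)$ assignment polytope with $n\ge2$ and $s\ge1$: it equals that of the relaxation unless $n=s+1$ and $k\ge s+2$. We also give a short proof of the axial clique facets, for $k\ge3$ and $n\ge4$.

*AMS classification:* 90C10; 90C27; 90C57; 05B15

*Keywords:* Multi-index assignment; Polytope; Dimension; Orthogonal array; Facet

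## 1. Introduction

A $(k,s)$ assignment of order $n$ is a collection of $k$-tuples over $n$ symbols in which any $s$ positions display every $s$-tuple exactly once. The *axial* case $s=1$ extends bipartite matching to $k$ sets. The *planar* case $s=2$ describes sets of $k-2$ mutually orthogonal Latin squares. A polyhedral study of these problems starts from the dimension of the convex hull of the assignments.

Appa, Magos and Mourtos [2] computed the dimension of the linear relaxation for all $k$ and $s$. Their main result is that the convex hull attains this dimension for $s=1$, $n\ge3$, and, when it is non-empty, for $s=2$, $n\ge\max\{5,k\}$. They obtain the rank of the constraint matrix by diagonalising with roots of unity. They then treat the two classes separately, each time defining explicit multipliers, constructing sequences of integer points and solving a recurrence.

Two later papers exploit symmetry. Bulutoglu [5] used representation theory to show that dimension can be lost only in whole components of the analysis-of-variance decomposition. He derived an arithmetic condition which rules out any loss. Lee [11] used association schemes and Fourier analysis over finite fields to treat prime-power orders, and products to reach some other orders. He also found families in which the two dimensions differ. Neither criterion covers the whole range of [2]; for example, Bulutoglu's is inconclusive at $(n,k,s)=(10,6,2)$ (see [11]).

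We keep from [5,11] the principle that a single assignment can certify a whole component, and we prove it directly from the identity $I-\tau=gg^{\top}$ for a transposition $\tau$. The new step is the certificate: a box of side two which contains exactly one tuple of the assignment. Such a box is found by looking at three tuples in the axial case, and at four cells of a Latin square in the planar case. The proof involves no multipliers, recurrences, characters or eigenvalues, and it works with any given assignment.

Section 2 fixes the notation. Section 3 gives the dimension of the relaxation and the box criterion. The axial and planar dimension theorems follow in one paragraph each, as Theorem 4 in Section 4 and Theorem 6 in Section 5. The other results are not needed for these proofs: Section 4 also treats the clique facets of [2], and Section 6 deals with general $s$.

## 2. The $(k,s)$ assignment problem

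### 2.1. Mathematical formulation

Throughout, $n\ge2$, $0\le s\le k$, $K=\{1,\dots,k\}$ and $M=\{0,\dots,n-1\}$. There is a variable $x_u$ for each $u\in M^k$, and the constraints are

$$\sum\{x_u: u_i=m_i \text{ for all } i\in S\}=1\qquad (S\subseteq K,\ |S|=s,\ m\in M^S). \tag{1}$$

Let $A$ be the matrix of this system. An *assignment* is a set $C\subseteq M^k$ whose incidence vector $x^C$ satisfies (1). It has $n^s$ tuples.

Write $e_p$ for the unit vectors of $\mathbb R^M$ and $\mathbf 1$ for its all-ones vector. For $f_1,\dots,f_k\in\mathbb R^M$, the vector $f_1\otimes\dots\otimes f_k$ has entry $\prod_i f_i(u_i)$ at $u$. Inner products of such vectors, and the action of Kronecker products of matrices on them, are computed factor by factor.

### 2.2. Assignment polytopes and their symmetries

As in [2], $P^{(k,s)}_{n;I}$ denotes the convex hull of the vectors $x^C$, and $P^{(k,s)}_n$ the set of non-negative solutions of (1). The latter contains the positive point with all entries $n^{s-k}$, so its dimension is $\dim\ker A$. When an assignment exists, $\dim P^{(k,s)}_{n;I}=\dim D$, where

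$$D=\Big\{\sum_C\alpha_Cx^C:\ \sum_C\alpha_C=0\Big\}\subseteq\ker A .$$

Our aim is therefore to prove $\ker A\subseteq D$.

A *relabelling* is a matrix $\pi_1\otimes\dots\otimes\pi_k$, where each $\pi_i$ is an $n\times n$ permutation matrix. It permutes the symbols separately in each position. Hence it maps assignments to assignments and preserves $D$.

## 3. The $(k,s)$ assignment polytope

We use the classical analysis-of-variance decomposition (see [5,6,14]). For $T\subseteq K$, let $V_T$ be spanned by the vectors $f_1\otimes\dots\otimes f_k$ in which $f_i\perp\mathbf 1$ for $i\in T$ and $f_i=\mathbf 1$ for $i\notin T$. These spaces are pairwise orthogonal. Put

$$g_0=\mathbf 1,\qquad g_p=e_p-e_0\quad(p\ne0),\qquad g_v=g_{v_1}\otimes\dots\otimes g_{v_k}\quad(v\in M^k).$$

The $g_p$ form a basis of $\mathbb R^M$, so the $g_v$ form a basis of $\mathbb R^{M^k}$. Those for which $v$ has support $\{i:v_i\neq0\}=T$ form a basis of $V_T$. Thus $\mathbb R^{M^k}=\bigoplus_TV_T$ and $\dim V_T=(n-1)^{|T|}$.

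The first statement contains Theorem 4 and Corollary 5 of [2].

**Theorem 1.** *The row space of $A$ is $\bigoplus_{|T|\le s}V_T$, and $\ker A=\bigoplus_{|T|>s}V_T$. Consequently,*

$$\operatorname{rank}A=\sum_{t=0}^s\binom kt(n-1)^t,\qquad \dim P_n^{(k,s)}=\sum_{t=s+1}^k\binom kt(n-1)^t .$$

**Proof.** The rows belonging to $S$ are the products with arbitrary unit vectors in the positions of $S$ and $\mathbf 1$ elsewhere. Replacing the basis $(e_p)$ by $(g_p)$ in these positions shows that they span $\bigoplus_{T\subseteq S}V_T$. Sum over $S$ and take orthogonal complements. □

The next lemma is known in substance [5,11]. Its proof below applies the symbol interchanges of [2] in all positions of $T$ at once.

**Lemma 2.** *Let $T\ne\emptyset$. If $x^C$ is not orthogonal to $V_T$ for some assignment $C$, then $V_T\subseteq D$.*

**Proof.** Choose $v$ with support $T$ such that $\langle g_v,x^C\rangle\ne0$. Let $\tau_p$ be the permutation matrix which exchanges $0$ and $p$, and let $\rho$ be that of a cyclic shift of $M$. Then

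$$g_pg_p^{\top}=I-\tau_p\quad(p\ne0),\qquad g_0g_0^{\top}=I+\rho+\dots+\rho^{n-1}.$$

Expanding $g_vg_v^{\top}=\bigotimes_i g_{v_i}g_{v_i}^{\top}$ therefore gives a linear combination of relabellings. Its coefficients sum to zero, since at least one factor has the form $I-\tau_p$. Hence

$$\langle g_v,x^C\rangle\,g_v=g_vg_v^{\top}x^C\in D,$$

and so $g_v\in D$. If $w$ also has support $T$, the relabelling which exchanges $v_i$ and $w_i$ for each $i\in T$ carries $g_v$ to $g_w$. Thus $g_w\in D$ as well. □

Call a tuple $c$ of an assignment $C$ *isolated on* $U\subseteq K$ if there are two-element sets $B_i\subseteq M$, $i\in U$, such that

$$\{u\in C: u_i\in B_i\text{ for all }i\in U\}=\{c\}.$$

**Corollary 3.** *Let $C$ be an assignment. If, for every set $U$ of $s+1$ positions, some tuple of $C$ is isolated on $U$, then $\dim P^{(k,s)}_{n;I}=\dim P^{(k,s)}_n$.*

**Proof.** Let $|T|>s$. Choose $U\subseteq T$ of size $s+1$ and a tuple $c$ isolated on $U$ by pairs $B_i=\{c_i,q_i\}$. For $i\in T\setminus U$, choose any $q_i\ne c_i$. The product with factors $e_{c_i}-e_{q_i}$ for $i\in T$, and $\mathbf 1$ elsewhere, lies in $V_T$. It equals $1$ at $c$ and $0$ at every other tuple of $C$, so its inner product with $x^C$ is $1$. Lemma 2 gives $V_T\subseteq D$, and Theorem 1 then gives $\ker A\subseteq D$. □

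## 4. The axial assignment polytopes

Before [2], the dimension was known for $k=2$ and $k=3$ (see [3,4,7]). Call two tuples *disjoint* if they differ in every position. An axial assignment is a set of $n$ pairwise disjoint tuples. Any smaller such set extends to an assignment, by distributing the unused symbols in each position. In particular, assignments always exist.

The following is Theorem 9 of [2].

**Theorem 4.** *For $n\ge3$, $\ \dim P^{(k,1)}_{n;I}=\dim P^{(k,1)}_n=\sum_{t=2}^k\binom kt(n-1)^t$.*

**Proof.** Take three tuples $c,u,v$ of an assignment, and let $U=\{i,j\}$. Only $c$ and $u$ have their $i$th entry in $\{c_i,u_i\}$. Only $c$ and $v$ have their $j$th entry in $\{c_j,v_j\}$. So $c$ is isolated on $U$, and Corollary 3 applies. □

We turn to the clique facets of [2], which extend a class found in [3] for $k=3$; further classes appear in [13]. Let $k\ge3$, and let $\mathcal F$ be a family of subsets of $K$ such that

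1. $\mathcal F$ is closed under taking supersets;
2. $\mathcal F$ contains exactly one of $Z$ and $K\setminus Z$, for each $Z\subseteq K$;
3. $\mathcal F$ contains no singleton.

Fix $c\in M^k$, and put $Z(u)=\{i:u_i=c_i\}$ and $Q=\{u:Z(u)\in\mathcal F\}$. Theorem 14 of [2] is the case of the next statement in which $n\ge5$ and $\mathcal F$ consists of all sets of size greater than $k/2$, together with one set from each complementary pair of size $k/2$.

**Theorem 5.** *For $k\ge3$ and $n\ge4$, the inequality $\sum_{u\in Q}x_u\le1$ defines a facet of $P^{(k,1)}_{n;I}$.*

**Proof.** After relabelling, $c=(0,\dots,0)$. By properties 1 and 2, any two members of $\mathcal F$ intersect. An assignment therefore contains at most one tuple of $Q$, and the inequality is valid. Its face $F$ is non-empty, as $c\in Q$.

To see that $F$ is proper, split a minimal member $Z$ of $\mathcal F$ into two non-empty parts. Choose three disjoint tuples whose zero sets are these two parts and $K\setminus Z$. An assignment containing them has no tuple in $Q$.

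Now suppose that $\sum_u a(u)x_u=a_0$ on $F$. Write $u[i\to p]$ for $u$ with its $i$th entry replaced by $p$. Let $u,u'\notin Q$ satisfy $u_i=u'_i=p\ne1$. As $n\ge4$, there is a tuple $v$ with $v_i=1$ and $v_j\notin\{0,u_j,u'_j\}$ for $j\ne i$. Choose $w$ with $w_j=0$ for $j\notin Z(u)$ and $w_j\notin\{0,v_j\}$ for $j\in Z(u)$. Then $w\in Q$, and $u,v,w$ are pairwise disjoint, so they lie in an assignment. Exchanging the $i$th entries of $u$ and $v$ gives another assignment containing $w$. Both lie in $F$, whence

$$a(u)-a(u[i\to1])=a(v[i\to p])-a(v).$$

The same holds for $u'$, with the same $v$. So, for $u\notin Q$, the left-hand side depends only on $i$ and $u_i$. Call it $\lambda_i(u_i)$, with $\lambda_i(1)=0$.

Changing an entry to $1$ keeps a tuple outside $Q$. Changing the entries one at a time thus gives

$$a(u)=a(1,\dots,1)+\sum_i\lambda_i(u_i)\qquad(u\notin Q).$$

After subtracting a combination of the equations (1), we may therefore assume that $a$ vanishes outside $Q$. Each $u\in Q$ lies in an assignment, which belongs to $F$ and has no other tuple in $Q$. Hence $a(u)=a_0$. So every equation valid on $F$ is a combination of (1) and $\sum_{u\in Q}x_u=1$, and $F$ is a facet. □

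## 5. The planar assignment polytopes

The Latin square polytope, $k=3$, was studied in [8]. Theorem 17 of [2] treats general $k$ under the hypothesis $n\ge\max\{5,k\}$. Our argument needs no relation between $n$ and $k$.

**Theorem 6.** *For $n\ge5$, if $P^{(k,2)}_{n;I}\ne\emptyset$, then $\dim P^{(k,2)}_{n;I}=\dim P^{(k,2)}_n=\sum_{t=3}^k\binom kt(n-1)^t$.*

**Proof.** Take any assignment and any set $U$ of three positions. Reading these positions as row, column and symbol gives a Latin square $L$, with exactly one tuple for each cell. Let $p=L(0,0)$. Since $p$ occurs only once in row $1$, there is a column $j\ne0$ with $L(1,j)\ne p$. Among the four cells in rows $0,1$ and columns $0,j$, the symbol $p$ then occurs only at $(0,0)$. Since $n\ge5$, some symbol $q$ occurs in none of these cells. The pairs $\{0,1\}$, $\{0,j\}$, $\{p,q\}$ isolate the tuple of cell $(0,0)$ on $U$, and Corollary 3 applies. □

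This completes the proof of the dimension theorems of [2].

## 6. The general assignment polytopes

In [2] it is suggested that the two dimensions agree whenever an assignment exists. Lee [11] gave counterexamples, and determined the dimension for prime powers $n$ with $k\le n+1$. To cover all orders, we replace the box by a count. Let $E_T$ be the orthogonal projection onto $V_T$.

**Lemma 7.** *Let $C$ be an assignment, and let $|T|=t>s\ge1$. Then $\|E_Tx^C\|^2=n^{2s-k}\nu_{t,s}$, where*

$$\nu_{t,s}=\sum_{j=0}^{t-s-1}(-1)^j\binom{s+j-1}{j}(n-1)^{t-s-j}. \tag{2}$$

**Proof.** For this proof, allow any $s\ge0$ and $t\ge1$. For $c\in C$, put

$$\nu(C,c,T)=n^{-s}\sum_{u\in C}\prod_{i\in T}\big(n\delta_{u_i,c_i}-1\big).$$

If $s=0$, then $C=\{c\}$ and the value is $(n-1)^t$. If $s\ge1$ and $t=1$, the value is $0$. Otherwise fix $i\in T$. The tuples of $C$ with $u_i=c_i$, with position $i$ deleted, form a $(k-1,s-1)$ assignment $C'$, which contains the image $c'$ of $c$. Expanding the $i$th factor gives

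$$\nu(C,c,T)=\nu(C',c',T\setminus\{i\})-\nu(C,c,T\setminus\{i\}).$$

By induction on $t$, the value is the number $\nu_{t,s}$ defined by these initial values and by $\nu_{t,s}=\nu_{t-1,s-1}-\nu_{t-1,s}$ for $t\ge2$, $s\ge1$. The series $N_s=\sum_{t\ge1}\nu_{t,s}z^t$ satisfy $(1+z)N_s=zN_{s-1}$, so

$$N_s=z^s(1+z)^{-s}\sum_{r\ge1}(n-1)^rz^r .$$

This yields (2).

Finally, let $J=\mathbf 1\mathbf 1^{\top}$. The matrix $n^kE_T$ is the Kronecker product with factors $nI-J$ in the positions of $T$ and $J$ elsewhere. Hence

$$\|E_Tx^C\|^2=\langle x^C,E_Tx^C\rangle=n^{s-k}\sum_{c\in C}\nu(C,c,T)=n^{2s-k}\nu_{t,s}.\qquad\square$$

The numbers $\nu_{t,s}$ are familiar from coding theory. If $C$ is a linear MDS code, they count the words of the dual code with a given support of size $t$ [6,12]. The question of which weights occur in MDS codes is studied in [1,9].

**Theorem 8.** *Let $n\ge2$, $1\le s\le k$ and $P^{(k,s)}_{n;I}\ne\emptyset$. Then*

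$$\dim P^{(k,s)}_n-\dim P^{(k,s)}_{n;I}=\begin{cases}0,& n\ne s+1,\\[2pt] \binom{k}{s+2}s^{s+2},& n=s+1\ge3,\\[2pt] 2^{k-1}-k,& n=2,\ s=1.\end{cases}$$

*In particular, the dimensions differ exactly when $n=s+1$ and $k\ge s+2$.*

**Proof.** Let $|T|=t>s$. If $\nu_{t,s}\ne0$, then $V_T\subseteq D$ by Lemmas 2 and 7. If $\nu_{t,s}=0$, then $V_T$ is orthogonal to every $x^C$, and hence to $D$. By Theorem 1, the difference of dimensions is the sum of $\binom kt(n-1)^t$ over those $t$ with $s<t\le k$ and $\nu_{t,s}=0$.

Write (2) as $b_0-b_1+b_2-\cdots$. It has $t-s$ terms, each $b_j$ is positive, and

$$\frac{b_{j+1}}{b_j}=\frac{s+j}{(j+1)(n-1)} .$$

If $n\ge s+2$, the $b_j$ decrease strictly, so $\nu_{t,s}>0$.

If $n=s+1\ge3$, then $b_0=b_1>b_2>\cdots$, so $\nu_{t,s}=0$ exactly when $t=s+2$.

If $n=2$ and $s=1$, all $b_j$ equal $1$, so $\nu_{t,s}=0$ exactly when $t$ is odd. The sum of $\binom kt$ over odd $t\ge3$ is $2^{k-1}-k$.

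If $n\le s$, then $\nu_{s+2,s}=(n-1)(n-1-s)<0$. By Lemma 7 no set of $s+2$ positions can exist, so $k\le s+1$, which is a classical bound (see [10]). Only $t=s+1$ can then occur, and $\nu_{s+1,s}=n-1>0$. □

## 7. Concluding remarks

The axial and planar dimension theorems rest on the same fact: alternating over the symbol interchanges of a box cancels every tuple outside the box. If exactly one tuple lies inside, the result is non-zero, and symmetry supplies the rest of the component. For general $s$, Lemma 7 takes the place of the box.

Theorem 8 shows that the equality proposed in [2] holds for every non-empty polytope with $s\ge1$ and $n\ge2$, except when $n=s+1$ and $k\ge s+2$. For instance, it holds for the planar polytopes of order $4$, and it fails by $16$ for pairs of orthogonal Latin squares of order $3$, as found in [11]. To our knowledge, the statement for all orders is new. It does not decide for which parameters an assignment exists.
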